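# Lévy Flights, Wide Wells and the Cost of Non-local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** At low temperature, annealing with Lévy flights of a variable stability index is described by a Markov chain on the wells of the potential. We study the worst-case cost of this chain's search in dimension one, assuming that the deepest well is also the widest and that each minimum lies at the centre of its well. Suppose the other wells share an index $\alpha$, and the search domain is $L$ times wider than the deepest well. The worst mean search time is then of order $L$ for $\alpha<1$. It is asymptotic to $\pi^{-1}L\ln L$ for $\alpha=1$ and to $L^{1+\alpha}/2$ for $\alpha>1$. With $n$ wells, the worst mean number of transitions is of order $n^{3/2}\ln n$ for $\alpha=1$ and exponential for $\alpha>1$. It is polynomial if the index varies in a fixed interval $[a,2/3]$, but two indices slightly below $1$ can make it exponential.

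## 1 Introduction

Let $U$ be a potential on $\mathbb R$ with $n$ wells, the deepest of which is to be found. Motivated by the Cauchy machine of Szu and Hartley [SH87], Pavlyukevich [Pav07a] proposed to run the jump-diffusion
$$
Y(t)=y-\int_0^t U'(Y(u-))\,du+\int_0^t\frac{dH(Y(u-),u)}{(\lambda+u)^\theta}. \tag{1.1}
$$
Here $H$ is a Lévy flights process whose stability index $\alpha(x)$ is a decreasing function of the energy $U(x)$. The cooling rate $\theta$ is chosen so that only the deepest well can hold the particle forever. Until the particle arrives there, it jumps between the other wells, which we call *false*. For large $\lambda$ these jumps are described by a Markov chain.

In the discussion of [Pav07a], this chain is proposed as a means to estimate the number of transitions. It is also argued there that the method benefits when the deepest well is spatially the largest, as often happens in applications [Sch97]. We ask what this property guarantees. *If the deepest well is the widest, how expensive can the search be?*

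Previous work on such dynamics concerns a fixed landscape and small noise. The double well was considered in [Dit99], and the limiting chain was obtained in [IP08] and, under cooling, in [Pav07b, Pav08]. Spectral properties were studied in [BP15] and exit times for truncated jumps in [WR26]. Lévy search without wells has a large literature, see [Vis99], and an external drift is known to change its efficiency [PCM14]. A periodic potential with off-centre minima creates such a drift by itself, and is called a Lévy ratchet [PDCS10]. We know of no earlier sharp bounds on the search cost that are uniform over landscapes.

In the present paper we obtain such bounds for the limiting chain in dimension one. We place every minimum at the centre of its well, which removes the known ratchet mechanism. Nevertheless, the exponent of the worst-case search time jumps from $1$ to $2$ as a constant index passes through the Cauchy value $\alpha=1$. The reason is that for $\alpha>1$ centred wells of unequal widths can still form a ratchet.

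The number of transitions is even more sensitive to the index. For Cauchy flights it is polynomial in $n$ on all landscapes of our class. On some of them it becomes exponential when the index is slightly *lowered* in a third of the wells.

The results are stated in Section 2. Sections 3 and 4 treat small indices and Cauchy flights. In Sections 5 and 6 we construct the landscapes on which the search is slow.

## 2 The chain of transitions. Results

### 2.1 The model

Let $U$ have local minima $m_i$ and local maxima $s_j$,
$$
-\infty=s_0<m_1<s_1<\dots<s_{n-1}<m_n<s_n=+\infty,\qquad n\ge2 .
$$
Let $m_k$ be the global minimum, $\Omega_i=(s_{i-1},s_i)$ and $\alpha_i=\alpha(m_i)\in(0,2)$. We consider the Markov chain $X$ on $\{1,\dots,n\}$ with generator $Q$ and rates
$$
q_{ij}=\int_{\Omega_j}\frac{dy}{|y-m_i|^{1+\alpha_i}},\quad j\ne i,\qquad q_i=\sum_{j\neq i}q_{ij}. \tag{2.1}
$$

For a constant index with $\alpha\theta<1$, and under standard assumptions on $U$, the transition probabilities of (1.1) tend to $q_{ij}/q_i$ as $\lambda\to\infty$. The mean transition times are asymptotic to $\lambda^{\alpha\theta}/q_i$, see [Pav07b, Pav08]. The corresponding description for a variable index is given in [Pav07a, Section 4]. We take $X$ as our model, and all theorems below are statements about $X$.

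Let $T$ be the hitting time of $k$, and let $N$ be the number of transitions up to time $T$. Neither depends on $\alpha_k$. If all false wells have the same index $\alpha$, as in the two-index algorithm of [Pav07a, Section 5.4], then $T$ is the search time in units of $\lambda^{\alpha\theta}$. For different indices the wells have different time units, and we use only $N$.

**Definition.** A landscape is *centred of size $L$* if the points $s_1,\dots,s_{n-1}$ divide $[-L,L]$ into the intervals $I_i=[m_i-r_i,m_i+r_i]$, $1\le i\le n$, and
$$
r_1=r_k=r_n=1,\qquad r_i\le 1\ \text{ for all } i .
$$

Thus the half-width of the deepest well is the unit of length, and no inner well is wider. The two unbounded peripheral wells have their minima at unit distance from the saddles. The remaining wells may be arbitrarily narrow. Note that $2\le L\le n$. Since the depths do not enter (2.1), any assignment of indices to the false wells can be realised by a decreasing function of the energy.

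Some condition on the positions of the minima is necessary. Two minima at a small distance $\delta$ from their common saddle would already produce a number of transitions of order $\delta^{-\alpha}$.

### 2.2 Main results

Let $\mathcal T_\alpha(L)$ be the supremum of $\mathbf E_iT$ over all initial wells and all centred landscapes of size at most $L$, when the false wells have index $\alpha$.

**Theorem 1 (search time).** *As $L\to\infty$,*
$$
\mathcal T_\alpha(L)\asymp L\ \ (\alpha<1),\qquad \mathcal T_1(L)\sim\frac1\pi L\ln L,\qquad \mathcal T_\alpha(L)\sim\frac12L^{1+\alpha}\ \ (\alpha>1).
$$
*For $\alpha=1$, every centred landscape of size $L$ satisfies*
$$
\max_i\mathbf E_iT=\frac1\pi\sqrt{L^2-m_k^2}\,\ln L+\mathcal O(L), \tag{2.2}
$$
*with an absolute constant in the error term.*

For a compact set $S\subset(0,2)$, let $\mathcal N_S(n)$ be the supremum of $\mathbf E_iN$ over all initial wells, all centred landscapes with at most $n$ wells, and all choices of indices from $S$ in the false wells.

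**Theorem 2 (number of transitions).** *As $n\to\infty$, the following estimates hold.*

1. *If $0<a\le A\le 2/3$, then $\mathcal N_{[a,A]}(n)=\mathcal O(n^{2+A})$.*
2. *$\mathcal N_{\{1\}}(n)\asymp n^{3/2}\ln n$.*
3. *If $1<\alpha<2$, then $\ln\mathcal N_{\{\alpha\}}(n)\asymp n$.*
4. *There is $\varepsilon_0>0$ such that $\ln \mathcal N_{\{a,A\}}(n)\asymp n$ whenever $0<\varepsilon<\varepsilon_0$, $a=1-\varepsilon$ and $1-\varepsilon^2\le A\le1$.*

### 2.3 Elementary relations

Below, $c$ and $C$ denote positive constants which may change from line to line. They may depend on the indices, and in Sections 5 and 6 on the fixed parameters of the constructions.

Put $g_\alpha(u)=\operatorname{sgn}(u)|u|^{-\alpha}$. The rate of jumps from $m_i$ across $s_j$ is $|s_j-m_i|^{-\alpha_i}/\alpha_i$. Therefore
$$
Qf(i)=\frac1{\alpha_i}\sum_{j=1}^{n-1}\big(f(j+1)-f(j)\big)\,g_{\alpha_i}(s_j-m_i). \tag{2.3}
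$$
By Dynkin's formula, if $f(k)=0$ and $Qf\le-\omega<0$ in the false wells, then $\mathbf E_iT\le f(i)/\omega$. The reverse inequality holds if $Qf\geq-\omega$ there.

Since $\Omega_k\supset(m_k-1,m_k+1)$, Jensen's inequality gives
$$
q_{ik}\ge 2|m_i-m_k|^{-1-\alpha_i}. \tag{2.4}
$$
In a false peripheral well we have $q_i=1/\alpha_i$, so that
$$
q_{ik}/q_i\ge 2\alpha_i(2n)^{-1-\alpha_i},\qquad i\in\{1,n\}\setminus\{k\}. \tag{2.5}
$$
From every well except the last, the chain moves to the right with probability at least $1/2$. By (2.5), it hits $k$ within $n$ steps with probability at least $c\,2^{-n}n^{-3}$. Hence $\mathcal N_S(n)\le Cn^42^n$, which proves the upper bounds in parts 3 and 4 of Theorem 2.

Finally, integration by parts and the substitution $w=u^2$ give the principal values
$$
\alpha\int_{\mathbb R}\frac{\ln|1+u|}{|u|^{1+\alpha}}\,du=\int_{\mathbb R}\frac{g_\alpha(u)}{1+u}\,du=\int_0^\infty\frac{w^{-\alpha/2}}{w-1}\,dw=\pi\cot\frac{\pi\alpha}2 . \tag{2.6}
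$$
This constant, like the power test functions below, is familiar from recurrence criteria for stable-like processes [San13].

## 3 Small indices

Let $\mathcal Af(x)=\text{p.v.}\int (f(x+u)-f(x))|u|^{-1-\alpha}du$ be the generator of free flights. For $\alpha<1$ and $0\le\beta<1$ we have
$$
\mathcal A|x|^{-\beta}=c_\beta|x|^{-\beta-\alpha},\qquad c_\beta=\int_{\mathbb R}\frac{|v|^{-\beta}-1}{|v-1|^{1+\alpha}}\,dv .
$$
The function $\beta\mapsto c_\beta$ is strictly convex, and $c_0=0$. The substitution $v\mapsto1/v$ shows that $c_{1-\alpha}=0$. Thus $c_\beta>0$ for $\beta>1-\alpha$.

### 3.1 Search time for $\alpha<1$

We shift the landscape so that $m_k=0$. The search domain $I=\bigcup_i I_i$ then lies in $[-2L,2L]$. Let $\bar y$ be the point of $I$ nearest to $y$.

It is convenient to record where the particle lands. Consider the process on $I$ which jumps from $x\in I_i$ to $\overline{m_i+u}$ at the rate $|u|^{-1-\alpha}du$, $|u|>r_i$. The number of the interval it occupies is a copy of $X$. Denote its generator by $\mathcal G$.

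Fix $0<\eta<\min(\alpha,1-\alpha)$ and set
$$
f(x)=\min(1,|x|^{\alpha-1})+\min(1,|x|^{\alpha-1-\eta}).
$$
Each power has been changed by an integrable function supported in $[-1,1]$. Also $f$ is bounded and Lipschitz, so $\mathcal Af$ is bounded. Since $c_{1-\alpha}=0<c_{1-\alpha+\eta}$, we get
$$
\mathcal Af(x)\ge c|x|^{-1-\eta}-C|x|^{-1-\alpha},\qquad |x|\ge1. \tag{3.1}
$$

For $x\in I_i$, $i\ne k$, and $m=m_i$ we write
$$
\begin{aligned}
\mathcal Gf(x)=\mathcal Af(m)&-\int_{|u|\le r_i}\frac{f(m+u)-f(m)}{|u|^{1+\alpha}}du+\frac{2}{\alpha r_i^{\alpha}}\big(f(m)-f(x)\big)\\
&+\int_{|u|>r_i}\frac{f(\overline{m+u})-f(m+u)}{|u|^{1+\alpha}}du .
\end{aligned}
$$
We have $|m|\ge1+r_i\ge2r_i$, so $|f'|\le C|m|^{\alpha-2}$ on $I_i$. The second and third terms are therefore bounded in absolute value by $Cr_i^{1-\alpha}|m|^{\alpha-2}\le C|m|^{\alpha-2}$. In the last integral the numerator is non-negative, and it is at least $cL^{\alpha-1}$ for $|u|\ge6L$. So this integral is at least $c/L$.

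As $1+\eta<2-\alpha$, inequality (3.1) now gives
$$
\mathcal Gf(x)\ge \frac cL-C_1|m|^{-1-\alpha},\qquad C_1=C_1(\alpha).
$$
By (2.4), the function $\tilde f=f+C_1\mathbb I_{I_k}$ satisfies $\mathcal G\tilde f\ge c/L$ outside $I_k$. Since $0\le\tilde f\le2+C_1$, Dynkin's formula yields $\mathbf E_iT\le CL$.

For the lower bound take $n=\lfloor L\rfloor$ equal wells, all with index $\alpha$. One of them has stationary probability at most $1/n$, and we declare it the deepest. Its mean return time is at least $n/q_k$, of which $1/q_k$ is the holding time. Hence $\max_i\mathbf E_iT\ge(n-1)/q_k\ge\alpha(n-1)/2$. This proves Theorem 1 for $\alpha<1$. $\square$

### 3.2 Transitions for indices up to $2/3$

By (2.6), uniformly in $\alpha\in[a,2/3]$,
$$
\lim_{\gamma\downarrow0}\frac{\alpha c_\gamma}{2\gamma}=-\frac\pi2\cot\frac{\pi\alpha}2\le-\frac{\pi}{2\sqrt3}<-0.9 .
$$
Fix $\gamma>0$ such that $\alpha c_\gamma/2\le-0.8\gamma$ for all these $\alpha$.

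Let $l$ be a false inner well. Put $\rho(i)=|m_i-m_l|+r_i$ for inner wells and $\rho(1)=\rho(n)=\infty$. A transition from a false inner well $i$ with index $\alpha$ lands at $m_i+r_i\xi$, where $\xi$ has the density $\frac\alpha2|u|^{-1-\alpha}$ on $|u|>1$. The new value of $\rho$ is at least $|m_i-m_l+r_i\xi|$.

Let $i\neq l$ and $t=r_i/|m_i-m_l|<1$. By convexity of $(1+u)^{-\gamma}$ on $[-t,t]$,
$$
\mathbf E|1+t\xi|^{-\gamma}-1=\frac\alpha2t^\alpha\int_{|u|>t}\frac{|1+u|^{-\gamma}-1}{|u|^{1+\alpha}}du\le\frac\alpha2c_\gamma t^\alpha\le-0.8\gamma t^{2/3}.
$$
Moreover, $\ln(1+t)\le t/\sqrt{1+t}\le t^{3/4}/\sqrt2\le0.8t^{2/3}$. It follows that $\mathbf E|1+t\xi|^{-\gamma}\le(1+t)^{-\gamma}$. Thus a step from $i$ does not increase the mean of $\rho^{-\gamma}$.

A step from $l$ multiplies this mean by at most $\mathbf E|\xi|^{-\gamma}=\alpha_l/(\alpha_l+\gamma)\le1/(1+\gamma)$. By optional stopping, the chain returns to $l$ before reaching $\{1,k,n\}$ with probability at most $1/(1+\gamma)$.

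Summing the mean numbers of visits over $l$, we see that $\{1,k,n\}$ is reached from any well in at most $Cn$ steps on average. By (2.5), the mean number of visits to false peripheral wells before time $T$ is at most $Cn^{1+A}$. The strong Markov property gives $\mathbf E_iN\le Cn^{2+A}$, which is part 1 of Theorem 2. $\square$

## 4 Cauchy flights

### 4.1 Exact formulae for the cost

In this section all indices equal $1$. We use the classical partial fraction expansion associated with two interlacing sequences, see [Ker93]:
$$
W(z)=\frac{\prod_{i=1}^n(z-m_i)}{\prod_{j=1}^{n-1}(z-s_j)}=z-\mu+\sum_{j=1}^{n-1}\frac{\kappa_j}{s_j-z},\qquad \mu=\sum_i m_i-\sum_j s_j. \tag{4.1}
$$
The interlacing implies that all $\kappa_j>0$. Define
$$
h_l(i)=\sum_{j:\ s_j\text{ between }m_i\text{ and }m_l}\frac{\kappa_j}{|s_j-m_l|}.
$$

**Proposition 3.** *For every landscape, centred or not,*
$$
\mathbf E_iT=h_k(i),\qquad \mathbf E_iN=\sum_{l\ne k}\frac{q_l}{W'(m_l)}\big(h_k(i)+h_l(k)-h_l(i)\big). \tag{4.2}
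$$
*The $l$-th summand is the mean number of departures from $l$ up to time $T$.*

*Proof.* By (4.1),
$$
\frac{W(z)-W(w)}{z-w}=1+\sum_j\frac{\kappa_j}{(s_j-z)(s_j-w)} .
$$
Since $h_l(j+1)-h_l(j)=\kappa_j/(s_j-m_l)$ and $W$ vanishes at the minima, formula (2.3) gives
$$
Qh_l(i)=-1+W'(m_l)\,\mathbb I\{i=l\}.
$$
Apply Dynkin's formula at time $T$. For $l=k$ it gives the first identity. For $l\ne k$ it shows that the mean time spent in $l$ equals $(h_k(i)+h_l(k)-h_l(i))/W'(m_l)$. It remains to multiply by $q_l$ and sum. $\square$

For example, take five equal wells with minima $0,\pm2,\pm4$, the middle one being the deepest. Then $\kappa=\frac1{16}(35,45,45,35)$. The mean search time is $45/16$ from $\pm2$ and $85/24$ from $\pm4$.

### 4.2 Search time

For a centred landscape $\mu=0$, and each saddle is an endpoint of two intervals $I_i$. Hence
$$
W(z)^2=(z^2-L^2)\prod_{i=1}^n\Big(1-\frac{r_i^2}{(z-m_i)^2}\Big)^{-1}. \tag{4.3}
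$$
Comparing expansions at infinity, we find $2\sum_j\kappa_j=L^2-\sum_i r_i^2\le L^2$.

Put $H_l=h_l(1)+h_l(n)=\sum_j\kappa_j/|s_j-m_l|$. By (4.1),
$$
H_l=\frac2\pi\int_0^\infty\sum_j\frac{\kappa_j\,dy}{(s_j-m_l)^2+y^2}=\frac2\pi\int_0^\infty\Big(\frac{\operatorname{Im}W(m_l+\mathrm iy)}y-1\Big)dy .
$$
The integral over $y>L$ lies between $0$ and $L/2$. Therefore
$$
-L\le H_l-\frac2\pi\int_0^L\operatorname{Im}W(m_l+\mathrm iy)\frac{dy}y\le0. \tag{4.4}
$$
Also, $W(m_k)=0$ gives $h_k(n)-h_k(1)=-m_k$. The maximum of $h_k$ is attained at $1$ or $n$, so
$$
\max_i\mathbf E_iT=\tfrac12\big(H_k+|m_k|\big). \tag{4.5}
$$

Let $z=m_k+\mathrm iy$. For $i\ne k$ we have $|m_i-m_k|\ge2r_i$, so $r_i^2/|z-m_i|^2\le1/4$. Using $r_i^2\le r_i$ and comparing each term with an integral over $I_i$, we obtain
$$
\sum_{i\ne k}\frac{r_i^2}{|z-m_i|^2}\le C\int_{|u|>1}\frac{du}{u^2+y^2}\le\frac C{1+y}.
$$
Consequently (4.3) gives
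$$
W(z)=\sqrt{z^2-L^2}\,\frac y{\sqrt{1+y^2}}\Big(1+\mathcal O\Big(\frac1{1+y}\Big)\Big).
$$
The root lies in the upper half-plane, as one sees by continuity from $y=\infty$. For $y\le L$ its modulus is $\mathcal O(L)$, and
$$
\Big|\sqrt{z^2-L^2}-\mathrm i\sqrt{L^2-m_k^2}\Big|\le|z^2-m_k^2|^{1/2}\le\sqrt{3Ly}.
$$
So the integral in (4.4) with $l=k$ equals $\sqrt{L^2-m_k^2}\,\ln L+\mathcal O(L)$. Together with (4.5) this proves (2.2). Taking $m_k=0$ gives Theorem 1 for $\alpha=1$. $\square$

### 4.3 Number of transitions

Fix $l$ and put $u_i=|m_i-m_l|$. We have $q_l\le2/r_l$, with equality for inner wells. Letting $z\to m_l$ in (4.3) gives
$$
\frac{q_l}{W'(m_l)}\le\frac{2}{\sqrt{L^2-m_l^2}}\prod_{i\ne l}\Big(1-\frac{r_i^2}{u_i^2}\Big)^{1/2}\le\frac2{\sqrt L}. \tag{4.6}
$$
The first inequality is an equality for inner wells. The second uses $|m_l|\le L-1$.

The quantity $H_l$ can be very large for a narrow well. The next lemma shows that the product in (4.6) compensates for this.

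**Lemma 4.** *In a centred landscape, $q_lH_l/W'(m_l)\le C\sqrt n$ for all $l$.*

*Proof.* For $z=m_l+\mathrm iy$ and $y\le L$ we have $|z^2-L^2|\le2(1+y)(L^2-m_l^2)$. Relations (4.3), (4.4) and (4.6) give
$$
\frac{q_lH_l}{W'(m_l)}\le C\int_0^L\Big(\frac{1+y}{y^2+r_l^2}\prod_{i\ne l}F_i(y)\Big)^{1/2}dy,\qquad F_i(y)=\frac{1-r_i^2/u_i^2}{|1-r_i^2/(u_i+\mathrm iy)^2|}.
$$
All $F_i\le1$. Hence the ranges $y\le r_l$ and $y\ge1$ contribute at most $C\sqrt L\le C\sqrt n$.

Let $r_l<y<1$. For the wells $i>l$ with $u_i-r_i<y$ put
$$
t_i=\ln\frac{\min(u_i+r_i,\,y)}{u_i-r_i}.
$$
These wells cover $[m_l+r_l,m_l+y]$, so $\sum_i t_i=t:=\ln(y/r_l)$. If $u_i\le2y$, then with $x=r_i/u_i$,
$$
\frac1{F_i}\ge\frac{1-4x^2/5}{1-x^2}=1+\frac15\sinh^2\Big(\frac12\ln\frac{1+x}{1-x}\Big)\ge1+\frac15\sinh^2\frac{t_i}2 .
$$
If $u_i>2y$, then
$$
F_i=\frac{u_i^2+y^2}{u_i^2}\cdot\frac{u_i-r_i}{|u_i-r_i+\mathrm iy|}\cdot\frac{u_i+r_i}{|u_i+r_i+\mathrm iy|}\le\frac{5}{4\sqrt{1+e^{2t_i}}}\le e^{-t_i/2}.
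$$
In both cases $-\ln F_i\ge ct_i^2/(1+t_i)$. By the Cauchy–Schwarz inequality, $\sum_i t_i^2/(1+t_i)\ge t^2/(n+t)$. The range $r_l<y<1$ therefore contributes at most
$$
C\int_0^\infty e^{-ct^2/(n+t)}\,dt\le C\sqrt n.\qquad\square
$$

By (4.2), (4.6), (2.2) and Lemma 4,
$$
\mathbf E_iN\le Cn\big(\sqrt L\ln L+\sqrt n\big)\le Cn^{3/2}\ln n .
$$

For the lower bound let $L\ge5$ be odd, and take $L$ wells of half-width $1$ with $m_k=0$. Divide the second of them into $L$ equal wells, so that $n=2L-1$.

Let $m_l$ lie in the middle half of the divided interval. Then $r_i/u_i\le2/3$ for $i\ne l$, $\sum_{i\neq l} r_i^2/u_i^2\le C$ and $L^2-m_l^2\le8L$. The equality in (4.6) gives $q_l/W'(m_l)\ge c/\sqrt L$. Since $m_k=0$, we also have $h_k(1)=h_k(n)\ge cL\ln L$ for large $L$.

By Lemma 4, the $l$-th summand in (4.2) for $i=1$ is at least $c\sqrt L\ln L-C\sqrt L$. There are about $L/2$ such wells, and all other summands are non-negative. This proves part 2 of Theorem 2. $\square$

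## 5 Ratchets of centred wells

### 5.1 A bound for all landscapes

**Proposition 5.** *Let the false wells have index $\alpha\in(0,2)$, let all minima lie in $[-L,L]$, and let $\Omega_k\supset(m_k-1,m_k+1)$. Then, with no further assumption on the wells,*
$$
\mathbf E_iT\le\tfrac12L^{1+\alpha}(1+16/L).
$$

*Proof.* By symmetry and continuity in $L$, we may assume $m_k=-tL$ with $0\le t<1$. Put
$$
d_\pm=(1\pm t)L,\qquad \omega=2L^{-1-\alpha},\qquad b=\omega d_+^\alpha-2/d_+\in[0,8/L].
$$
Since $(1+t)^\alpha+(1-t)^\alpha\le2(1+t^2)\le2/(1-t^2)$, we have $2/d_--b\ge\omega d_-^\alpha$.

Let $f(k)=0$, $f(i)=1$ for $i<k$, and $f(i)=1+\alpha b$ for $i>k$. With $u=|m_i-m_k|$, inequality (2.4) gives
$$
-Qf(i)\ge u^{-\alpha}(2/u+b)\ge\omega\quad(i>k),\qquad -Qf(i)\ge u^{-\alpha}(2/u-b)\ge\omega\quad(i<k).
$$
Here we used $u\le d_+$ and $u\le d_-$ respectively. Hence $\mathbf E_iT\le(1+\alpha b)/\omega$. $\square$

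This is essentially the waiting time for a direct jump from the boundary into a deepest well at the origin. We now show that for $\alpha>1$ narrow centred wells can keep the particle near the boundary.

### 5.2 A periodic ratchet

A *pattern* is a $1$-periodic partition of $\mathbb R$ into wells $[\sigma_{j-1},\sigma_j]$ with midpoints $\mu_j$, where $\sigma_0=0$ and $\sigma_{j+p}=\sigma_j+1$. Let $P(r,\delta)$ be the pattern with $p=3$ and successive half-widths $\frac12-r-\delta$, $r$, $\delta$. Define
$$
K_\alpha(x)=\lim_{M\to\infty}\sum_{|t|\le M}g_\alpha(x+t),\qquad x\notin\mathbb Z .
$$
This function is odd and $1$-periodic, and it is smooth in $(\alpha,x)$. It satisfies $K_\alpha'<0$, $K_\alpha(\frac12)=0$ and $K_1(x)=\pi\cot\pi x$. The difference $K_\alpha-g_\alpha$ is smooth near $0$.

**Lemma 6.** *For every $\alpha\in(1,2)$ there are a pattern, a periodic sequence $\chi$ and $v>0$ such that the chain (2.1) on this pattern satisfies $Q(\mu+\chi)\equiv v$.*

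*Proof.* Take $P(r,\delta)$. The drift $Q\mu$ is finite and periodic. Solving Poisson's equation for the irreducible three-state chain modulo the period, we obtain a periodic $\chi$ and a constant $v$ with $Q(\mu+\chi)\equiv v$. This is the usual corrector of periodic homogenisation. It suffices to achieve $v\ne0$, since reflection of the pattern changes the sign of $v$.

Let $d\in\mathbb R^3$ consist of the increments of $\mu+\chi$ over one period. Its entries sum to $1$. By (2.3), $Bd=\alpha v(1,1,1)^T$, where $B_{ij}=K(\sigma_j-\mu_i)$ and $K=K_\alpha$. So $v\neq0$ if $\det B\ne0$.

Divide the $i$-th row of $B$ by $K(\sigma_i-\mu_i)>0$, and order the columns as $2,3,1$. The determinant becomes
$$
\det\begin{pmatrix}t_1&-1&1\\1&t_2&-1\\-1&1&t_3\end{pmatrix}=t_1+t_2+t_3(1+t_1t_2),
$$
where
$$
t_1=-\frac{K(\frac12-r+\delta)}{K(\frac12-r-\delta)},\qquad t_2=\frac{K(r+2\delta)}{K(r)},\qquad t_3=-\frac{K(2r+\delta)}{K(\delta)} .
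$$
For fixed $r$ and $\delta\to0$, it equals
$$
2\delta\Big[\frac{K'(r)}{K(r)}-\frac{K'(\frac12-r)}{K(\frac12-r)}\Big]+o(\delta).
$$
As $r\to0$, the first quotient is asymptotic to $-\alpha/r$. The second is asymptotic to $-1/r$, because $\frac12$ is a simple zero of $K$. Since $\alpha\neq1$, we get $\det B\ne0$ by choosing first $r$ and then $\delta$ small. $\square$

### 5.3 Search time for $\alpha>1$

Fix an integer $L\ge7$. Take $I_k=[-1,1]$ and the peripheral intervals $\pm[L-2,L]$. We call these three wells *large*. Fill $[1,L-2]$ with the pattern of Lemma 6 contracted by a factor $\varepsilon$, where $1/\varepsilon\in\mathbb N$, and fill $[-L+2,-1]$ with its mirror image. This is a centred landscape. Put $\omega=2(L-5)^{-1-\alpha}$.

We need a smooth even function $F$ and $\eta\in(0,\frac12)$ with the following properties: $F=0$ on $[0,1+\eta]$, $F'>0$ on $(1+\eta,L-3)$, $F=1$ on $[L-3,\infty)$, and
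$$
\mathcal AF(x)>-\omega\quad\text{whenever }F'(x)=0. \tag{5.1}
$$
To construct it, take a smooth even $F_1$ which rises from $0$ to $1$ on $[1+\eta,1+2\eta]$ and is constant on the rest of the half-line. For small $\eta$ and $|x|\ge L-3$,
$$
\mathcal AF_1(x)\ge-2(1+2\eta)(L-4-2\eta)^{-1-\alpha}>-\omega .
$$
Now form a convex combination of $F_1$ with any smooth even function having the first three properties, giving the latter a small weight. Then (5.1) holds for $|x|\ge L-3$. It also holds for $|x|\le1+\eta$, where $F$ attains its minimum.

Let $\phi_i=m_i+\varepsilon\chi_i$ in the narrow wells on the right, and define $\phi_i$ by reflection on the left. In the large wells let $\phi_i=m_i$. Set $f(i)=F(\phi_i)$. We claim that, uniformly in $i\neq k$,
$$
Qf(i)=\varepsilon^{1-\alpha}v\,|F'(\phi_i)|+\mathcal AF(m_i)+o(1),\qquad\varepsilon\to0. \tag{5.2}
$$

To see this, put $\Phi(y)=\phi_j$ for $y\in\Omega_j$, so that
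$$
Qf(i)=\int\frac{F(\Phi(y))-F(\phi_i)}{|y-m_i|^{1+\alpha}}\,dy .
$$
Since $F$ is constant on each large well, $F\circ\Phi\to F$ uniformly. Fix $b<\eta/4$. The integral over $|y-m_i|>b$ then equals $\mathcal AF(m_i)+\mathcal O(b^{2-\alpha})+o(1)$.

It remains to consider $|y-m_i|\le b$. If $m_i$ is within $2b$ of a large well, this part of the integral and $F'(\phi_i)$ both vanish for small $\varepsilon$. Otherwise $|\Phi(y)-\phi_i|\le C|y-m_i|$ in this range, and by Taylor's formula this part equals
$$
F'(\phi_i)\int_{|y-m_i|\le b}\frac{\Phi(y)-\phi_i}{|y-m_i|^{1+\alpha}}\,dy+\mathcal O(b^{2-\alpha}).
$$
Extend the last integral over the whole contracted periodic pattern. By Lemma 6 it becomes $\operatorname{sgn}(m_i)\,\varepsilon^{1-\alpha}v$. The added part is $\mathcal O(\varepsilon b^{-\alpha})$, because the numerator is $y-m_i+\mathcal O(\varepsilon)$ and the odd term cancels. Letting $\varepsilon\to0$ and then $b\to0$ proves (5.2).

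By (5.1) and compactness, there is $\zeta>0$ such that at every point of $[-L,L]$ either $\mathcal AF\ge-\omega+\zeta$ or $|F'|\ge\zeta$. Since $\varepsilon^{1-\alpha}\to\infty$, relation (5.2) gives $Qf\ge-\omega$ in all false wells for small $\varepsilon$. As $f(k)=0$ and $f(n)=1$,
$$
\mathbf E_nT\ge\tfrac12(L-5)^{1+\alpha}.
$$
Together with Proposition 5, this completes the proof of Theorem 1. $\square$

## 6 Self-similar traps

### 6.1 Drift on the logarithmic scale

Take a pattern with $p$-periodic indices $\alpha_i\in S$, and let $h>0$. Consider the wells $\pm[e^{h\sigma_{i-1}},e^{h\sigma_i}]$, $i\in\mathbb Z$. Their midpoints are $\pm e^{h\mu_i^h}$, where $\mu_i^h=\mu_i+\mathcal O(h)$. We call $i$ the *level*. By symmetry, the level of the particle is a Markov chain.

Put
$$
G_\alpha(w)=g_\alpha(e^w-1)+(e^w+1)^{-\alpha},\qquad K_{\alpha,h}(x)=h^\alpha\sum_{t\in\mathbb Z}G_\alpha\big(h(x+t)\big).
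$$
The function $G_\alpha$ decays exponentially at $\pm\infty$. From $m>0$, the rate of jumps into $\{|y|>me^w\}$ is $m^{-\alpha}G_\alpha(w)/\alpha$ for $w>0$. The rate of jumps into $\{|y|<me^w\}$ is $-m^{-\alpha}G_\alpha(w)/\alpha$ for $w<0$.

Let a function $f$ of the level have periodic increments $d_j=f(j+1)-f(j)$. As in (2.3), its mean change in one step from level $i$ has the sign of $(B^hd)_i$, where
$$
B^h_{ij}=K_{\alpha_i,h}(\sigma_j-\mu_i^h),\qquad1\le i,j\le p .
$$

**Lemma 7.** *Suppose that for some $h>0$ and $d\in\mathbb R^p$ we have $\sum_jd_j>0$ and all entries of $B^hd$ are negative. Then $\mathcal N_S(n)\ge e^{cn}$ for large $n$.*

*Proof.* The one-step change of $f$ has a negative mean and an exponential moment, and its law depends only on $i$ modulo $p$. So $e^{\gamma f}$, evaluated along the chain, is a supermartingale for some $\gamma>0$. Since $f(i)=(i/p)\sum_jd_j+\mathcal O(1)$, the probability of ever reaching a positive level from a level $i\le-M$ is at most $Ce^{-cM}$.

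Now keep the levels $-2M<i\le0$, merge all lower levels into one central well, and add the wells $\pm[1,3]$. Let one of the last two be the deepest, and give the other new wells any index from $S$. This is a centred landscape with $4M+3$ wells. Until it enters the central well or leaves $[-1,1]$, the chain moves as in the self-similar landscape.

A jump from the central well passes beyond level $-M$ with probability at most $Ce^{-cM}$. Hence each excursion from the central well leaves $[-1,1]$ with probability at most $Ce^{-cM}$. The mean number of excursions before time $T$ is thus at least $e^{cM}/C$. $\square$

**Lemma 8.** *As $h\to0$, uniformly for $x$ in compact subsets of $\mathbb R\setminus\mathbb Z$,*
$$
K_{\alpha,h}(x)=K_\alpha(x)+\pi h^{\alpha-1}\cot\frac{\pi\alpha}2+\mathcal O\big(h^{\min(\alpha,1)}\big). \tag{6.1}
$$
*This holds for each $\alpha\in(1,2)$, and uniformly in $\alpha\in[\frac12,1]$.*

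*Proof.* Let $R=G_\alpha-g_\alpha$. With symmetric summation,
$$
K_{\alpha,h}(x)-K_\alpha(x)=h^{\alpha-1}\cdot h\sum_tR\big(h(x+t)\big).
$$
Since $g_\alpha$ is odd, the symmetric integral of $R$ is the principal value of $\int G_\alpha$. Substitute $u=e^w-1$ in the first term of $G_\alpha$ and $u=-e^w-1$ in the second. This gives the second integral in (2.6), whose value is $\pi\cot\frac{\pi\alpha}2$.

It remains to bound the error of the Riemann sum. Outside $[-1,1]$ we have $|R'(w)|\le C|w|^{-1-\alpha}$. On $[-1,1]$,
$$
R(w)=|w|^{1-\alpha}\,\frac{(w/(e^w-1))^\alpha-1}{w}+(e^w+1)^{-\alpha},
$$
where the fraction is smooth. For $\alpha\in[\frac12,1]$ the total variation of $R$ is uniformly bounded, so the error is $\mathcal O(h)$. For $\alpha>1$ the variation outside $[-h,h]$ is $\mathcal O(h^{1-\alpha})$, and the two central cells contribute $\mathcal O(h^{2-\alpha})$. So the error is $\mathcal O(h^{2-\alpha})$. Multiplication by $h^{\alpha-1}$ gives (6.1). $\square$

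### 6.2 A constant index above one

Take $p=1$ and $d=1$. Since $K_\alpha(\frac12+\mathcal O(h))=\mathcal O(h)$, Lemma 8 gives
$$
B^h=\pi h^{\alpha-1}\cot\frac{\pi\alpha}2+\mathcal O(h).
$$
For $1<\alpha<2$ this is negative when $h$ is small. Lemma 7 now proves part 3 of Theorem 2. $\square$

### 6.3 Two indices not exceeding one

For $\alpha<1$ the cotangent term in (6.1) drives the particle away from the origin. We overcome it by a ratchet effect which comes from the variation of the index.

Take the pattern $P(\frac18,\delta)$, and let $B_{ij}=\pi\cot\pi(\sigma_j-\mu_i)$. We first find a null vector of $B$. The periodic analogue of (4.1) is
$$
\prod_{j=1}^3\frac{\sin\pi(z-\mu_j)}{\sin\pi(z-\sigma_j)}=b_0+\sum_{j=1}^3b_j\cot\pi(z-\sigma_j).
$$
Averaging the limits at $\pm\mathrm i\infty$ gives $b_0=\cos\big(\pi\sum_j(\sigma_j-\mu_j)\big)=0$, because the half-widths sum to $\frac12$. By interlacing, $b_1,b_2,b_3$ have the same sign. Setting $z=\mu_i$, we obtain $Bd=0$ for
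$$
d_j=|b_j|=\frac{\prod_i|\sin\pi(\sigma_j-\mu_i)|}{\prod_{l\ne j}|\sin\pi(\sigma_j-\sigma_l)|}.
$$
These numbers have finite positive limits as $\delta\to0$. Indeed, the only small factors occur in the ratio $\sin\pi\delta/\sin2\pi\delta$.

Let $J=-\partial_\alpha K_\alpha|_{\alpha=1}$, so that $J(x)=x^{-1}\ln|x|+\mathcal O(x)$ near $0$. Consider
$$
D=\sum_{j=1}^3d_j\Big(J(\sigma_j-\mu_3)+\frac{\pi^2}2\Big).
$$
Since $(Bd)_3=0$, we may replace $J$ here by $J-K_1\ln\delta$. The three arguments $\sigma_j-\mu_3$ are $-\frac14-\delta$, $-\delta$ and $\delta$. At $\pm\delta$ the new function is $\mathcal O(\delta|\ln\delta|)$. At $-\frac14-\delta$ it equals $-\pi\ln(1/\delta)+\mathcal O(1)$. Hence $D\to-\infty$ as $\delta\to0$. We fix $\delta$ such that $D<0$.

Now give the third well of each period the index $a=1-\varepsilon$, and the other two the index $A\in[1-\varepsilon^2,1]$. Take $h=\varepsilon^2$. As $\varepsilon\to0$, we have $h^{a-1}\to1$, $h^a=o(\varepsilon)$ and $\pi\cot\frac{\pi a}2\sim\frac{\pi^2}2\varepsilon$. By Lemma 8, uniformly in $A$,
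$$
B^h_{ij}=B_{ij}+\varepsilon\,\mathbb I\{i=3\}\Big(J(\sigma_j-\mu_3)+\frac{\pi^2}2\Big)+o(\varepsilon).
$$

Let $e=(0,-1,1)^T$. Since the cotangent decreases between its poles, $(Be)_1<0$ and $(Be)_2<0$. Fix $\zeta>0$ such that $D+\zeta(Be)_3<0$. Then
$$
B^h(d+\varepsilon\zeta e)=\varepsilon\big(\zeta(Be)_1,\ \zeta(Be)_2,\ D+\zeta(Be)_3\big)^T+o(\varepsilon).
$$
For all sufficiently small $\varepsilon$, the three entries are negative. The entries of $d+\varepsilon\zeta e$ have a positive sum. Lemma 7 proves part 4 of Theorem 2. $\square$

## 7 Conclusion and discussion

We have studied what a wide deepest well guarantees for the low-temperature chain on centred one-dimensional landscapes.

First, for a common index $\alpha\le1$ in the false wells, it guarantees a search time that is linear in the size of the domain, with an extra logarithm at $\alpha=1$. The frequent jumps into peripheral wells, named in [Pav07a] as a drawback of small indices, do not change the linear order. For Cauchy flights, the leading term in (2.2) does not depend on the arrangement of the false wells.

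Second, for $\alpha>1$ it guarantees nothing to leading order. The worst case coincides with the bound of Proposition 5, which makes no assumption on the false wells.

Third, longer flights need not reduce the number of transitions. With the index $1$ everywhere, the landscapes of Section 6.3 are searched in $\mathcal O(n^{3/2}\ln n)$ transitions on average. Lowering the index in every third well makes this number exponential. The effect is reminiscent of Parrondo's games [HA99], since neither index produces an inward drift on the logarithmic scale in free flight. Our slow landscapes contain many very narrow wells, and we do not claim that they are typical.

Several questions remain open. Let $A_*$ be the supremum of those $A$ for which $\mathcal N_{[a,A]}$ grows polynomially for every $a\in(0,A]$. Theorem 2 shows that $2/3\le A_*<1$, but does not determine $A_*$. For a *constant* index in $(2/3,1)$ we have found the order of the search time, but not that of the number of transitions. Bounds that are uniform in the landscape at a fixed positive temperature, and the multi-dimensional case, also require further arguments.
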